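\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{When is the factor two optimal in divide-and-conquer binary matrix completion?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The TBMC algorithm of Beckerleg and Thompson completes a binary matrix by solving rank-one problems on subsets of its rows, each to within a factor $2$. We ask whether this guarantee can be improved, on all row subsets at once, when the entries of an $n\times n$ matrix are sampled at random, with $d$ observations per row on average. The answer is not monotone in $d$. For every $\delta>0$ we give a $(2-\varepsilon(\delta))$-approximation running in time $\exp(O(d^\delta))\,n^{O(1)}$. This beats $2$ in polynomial time whenever $d$ is polylogarithmic, even if the entries are chosen after the sampling pattern. The factor can also be beaten in time $n^{O(n/d)}$. Once both $d$ and $n/d$ exceed every power of $\log n$, the factor $2$ is optimal under the Unique Games Conjecture and the randomised Exponential Time Hypothesis. This holds already for row subsets of a fixed, noiseless, block diagonal matrix. The first algorithm also beats the factor $2$ for vertex cover on all induced subgraphs of a sparse random graph.
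\end{abstract}

\section{Introduction}

\subsection{Binary matrix completion}

A binary database $\bA\in\{0,1\}^{n\times n}$, such as a table of user preferences, is usually known only on a small set $\Omega$ of entries. An interpretable way to fill in the rest is to approximate $\bA$ by a sum of \emph{tiles}, that is, binary matrices of rank at most one. The basic subproblem is to find a single tile attaining
\begin{equation}\label{eq:opt}
\OPT=\min_{\mathbf u,\mathbf v\ \mathrm{binary}}\ \sum_{(i,j)\in\Omega}(A_{ij}-u_iv_j)^2 .
\end{equation}
A tile is \emph{$\alpha$-approximate} if its error is at most $\alpha\,\OPT$.

Beckerleg and Thompson \cite{BT}, building on PROXIMUS \cite{KGR}, proposed the algorithm TBMC. It fits a tile, splits the rows according to whether they belong to it, and recurses. Each tile comes from a linear program. Extending an argument of Shen, Ji and Ye \cite{SJY}, they proved that this tile is $2$-approximate whatever the set $\Omega$.

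\subsection{Rank-one solvers for random patterns}

Without missing data, \eqref{eq:opt} has a polynomial-time approximation scheme \cite{Ban,Fomin}. One might therefore expect the factor $2$ to matter only for contrived patterns. From now on, each entry lies in $\Omega$ independently with probability $\rho=\rho(n)$. We write
\[
d=\rho n,\qquad s=\min\{d,\,n/d\},
\]
and assume $d\ge2$.

The recursion chooses its row sets by looking at the sample, so they are not independent of $\Omega$. The guarantee of \cite{BT} is unaffected, since it holds for the submatrix $\bA_J$ on every set $J$ of rows. We ask the same of any replacement.

Call an algorithm an \emph{$\alpha$-solver at rate $\rho$} if, for all large $n$ and every $\bA$, with probability at least $1/2$ over $\Omega$ it returns an $\alpha$-approximate tile of $\bA_J$ for every $J$. Call it \emph{universal} if, with probability $1-o(1)$ over $\Omega$, it does so for all $J$ and all $\bA$ simultaneously. (The term is borrowed from \cite{BJ}.) Our question is: \emph{at which sampling rates is there an efficient $\alpha$-solver with a constant $\alpha<2$?}

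\subsection{Our contribution and related work}

\begin{itemize}
\item For every $\delta>0$ there are an $\varepsilon>0$ and a universal $(2-\varepsilon)$-solver with running time $\exp(O(d^\delta))\,n^{O(1)}$ (Theorem~\ref{thm:sparse}). The constant $\varepsilon$ does not depend on $d$ or $n$.
\item For every $\varepsilon>0$ there is a universal $(1+\varepsilon)$-solver with running time $n^{O(n/d)}$ (Theorem~\ref{thm:dense}).
\item Vertex cover on bounded-degree graphs with $s^{\Omega(1)}$ vertices reduces, with arbitrarily small loss in the ratio, to the rank-one problem on row subsets of a fixed block diagonal matrix (Theorem~\ref{thm:red}). Under the Unique Games Conjecture (UGC) and the randomised Exponential Time Hypothesis (ETH), a $(2-\varepsilon)$-solver therefore needs time $\exp(s^{\Omega(1)})$ whenever $s=(\log n)^{\omega(1)}$ (Corollary~\ref{cor:hard}).
\end{itemize}

Under these hypotheses, $2$ can be beaten in quasi-polynomial time if $s$ is polylogarithmic, and cannot if $s$ exceeds every power of $\log n$. For $d\le\sqrt n$ the same dichotomy holds for polynomial time. For example, $2$ can be beaten in polynomial time from $n\log^2n$ samples or from $n^2/100$ samples, but not from $n^{3/2}$ samples.

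We know of no earlier constant ratio below $2$ for \eqref{eq:opt} on sparse random patterns of growing degree; see \cite{KGH} for later work on its linear and integer programs. The closest results concern adversarial choices inside a random host graph. David and Feige \cite{DF} and Feige and Grinberg \cite{FG} proved that exact colouring and independent set problems remain NP-hard in such models, by locating a small hard graph in the host. In a sparse host such copies need not exist. We locate a sparse random blow-up of the hard graph instead. Random subgraphs of blow-ups were used for vertex cover in \cite{AKS,RS}.

Our first algorithm uses weak regularity \cite{FK,AN} and subspace enumeration \cite{ABS}. Sparse versions of weak regularity, such as \cite{CCF,OT}, assume that the graph has no dense spots or has few large eigenvalues. The main new ingredient, Lemma~\ref{lem:cover}, applies to \emph{every} submatrix of a random pattern, however small, and its error scales with that submatrix. Its proof uses Maurey's sampling argument \cite{Pisier} and a union bound over embeddings in the spirit of \cite{MMV}. The thinning step in Section~\ref{sec:thin} is a weighted relative of the container method \cite{KW}.

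\subsection{Relation to graph-theoretic problems}

We regard $\Omega$ as a bipartite graph whose vertices are the rows and columns. Write $\vc(G)$ for the size of a smallest vertex cover of a graph $G$.

\begin{lemma}\label{lem:vc}
Suppose that each row has exactly one observed one, and that these ones lie in distinct columns, forming a set $Y$. Let $i(j)$ be the row whose one is in column $j$. Let $G$ be the graph on $Y$ with an edge $jj'$ whenever $(i(j),j')$ is an observed zero. Then $\OPT=\vc(G)$, and every tile yields a vertex cover of $G$ of size at most its error.
\end{lemma}
\begin{proof}
If $Z$ is independent, the tile $i(Z)\times Z$ has error $|Y\setminus Z|$. Conversely, given a tile, let $Z$ consist of those $j$ for which row $i(j)$ has no error. For $j\in Z$ the tile contains row $i(j)$ and column $j$, and no column in which that row has an observed zero. So $Z$ is independent, and $|Y\setminus Z|$ is at most the error.
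\end{proof}

For arbitrary patterns, the factor $2$ is thus optimal under the UGC \cite{KR}. A recent preprint \cite{OAI} removes the need for the conjecture. We retain it because our reduction needs graphs of bounded degree.

Lemma~\ref{lem:vc} also shows that sparsity alone does not explain Theorem~\ref{thm:sparse}. Under the UGC, the best ratio for vertex cover tends to $2$ as the maximum degree grows \cite{AKS}.

\section{The algorithm}

Fix $\delta\in(0,1]$. Constants in this section depend only on $\delta$, and $\log$ is to base $2$.

For a set $U$ of vertices, let $e(U)$, $e_+(U)$ and $e_-(U)$ count the observed entries, ones and zeros whose row and column both lie in $U$. Let $V$ be the vertex set of the input $\bA_J$. We identify a tile with its set $S\subseteq V$ of rows and columns, so its error is
\[
E(S)=e_+(V)-e_+(S)+e_-(S).
\]
For a vector $a$ we write $a(S)=\sum_{i\in S}a_i$.

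\subsection{Fixing variables with a linear program}

Consider the standard relaxation, with sums over observed entries:
\begin{equation}\label{eq:lp}
\min_{y\in[0,1]^V}\ \sum_{A_{ij}=1}\bigl(1-\min\{y_i,y_j\}\bigr)+\sum_{A_{ij}=0}\max\{0,\,y_i+y_j-1\}.
\end{equation}
We use the persistency theorem of Hammer, Hansen and Simeone \cite{HHS}. An optimal solution $y\in\{0,\frac12,1\}^V$ can be found in polynomial time, and some optimal binary solution agrees with $y$ in every integral coordinate of $y$.

Let $I=\{i:y_i=1\}$ and $H_0=\{i:y_i=\frac12\}$. For $i\in H_0$, let $a_i$ and $b_i$ count the observed ones and zeros joining $i$ to $I$. The \emph{weight} $w_i$ is $a_i$ plus the number of observed ones joining $i$ to $H_0$. Put
\[
H=\{i\in H_0:w_i\ge1\},\qquad m=a(H)+e_+(H).
\]
The \emph{gain} of a set $S\subseteq H_0$ is
\[
g(S)=E(I)-E(I\cup S)=a(S)-b(S)+e_+(S)-e_-(S).
\]
Let $S^*$ maximise $g$ over subsets of $H$, and put $g^*=g(S^*)\ge0$.

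\begin{lemma}\label{lem:kernel}
We have $|H|\le w(H)\le2m$, and $g(S\setminus X)\ge g(S)-w(X)$ for all $S,X\subseteq H_0$. Moreover,
\[
\OPT=E(I)-g^*,\qquad g^*\le\frac{m-b(H)}2,\qquad \OPT\ge\frac m2,\qquad e_-(S^*)\le m .
\]
\end{lemma}
\begin{proof}
The first sentence follows from the definition of the weights. Vertices of weight zero can therefore be dropped, and persistency gives $\OPT=E(I)-g^*$. The value of \eqref{eq:lp} at $y$ is $E(I)-m/2+b(H_0)/2$. This is at most $\OPT$, which bounds $g^*$. Since $E(I)\ge m$, it follows that $\OPT\ge m/2$. Finally, $g^*\ge0$ gives $e_-(S^*)\le a(S^*)+e_+(S^*)\le m$.
\end{proof}

To beat the factor $2$, it now suffices to find a gain of order $m$ when $g^*$ is close to $m/2$.

\subsection{Submatrices of a random pattern}

For a vertex set $U$, let $R$ and $C$ be its rows and columns, and put $r=|R|$ and $c=|C|$. A \emph{$t$-set in $U$} is a set of the form
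\[
\{(i,j)\in R\times C:\ |\langle\sigma_i,\sigma_j\rangle|>h\},
\]
where $\sigma:U\to\{\pm1\}^t$ and $h\in\{0,\dots,t\}$. Let $\Lambda=3d^\delta$.

\begin{lemma}\label{lem:random}
With probability $1-o(1)$, the following hold for every $U$, every $t\ge1$ and every $t$-set $P$ in $U$:
\begin{align}
|\Omega\cap P|&\le\Lambda\rho|P|+\frac{|U|}{\delta}\Bigl(6+\frac{3t}{\ln d}\Bigr),\label{eq:upper}\\
\rho rc&\le2e(U)+48|U|\ln d.\label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
A binomial variable of mean $\mu$ is at least $x$ with probability at most $(\ee\mu/x)^x$, and below $\mu/2$ with probability at most $\ee^{-\mu/8}$. There are at most $(2\ee n/\nu)^\nu$ sets $U$ of size $\nu$.

First let $\nu\le n/d^2$. Then $\rho rc\le d\nu^2/(4n)\le(\nu/4)\sqrt{\nu/n}$, which gives \eqref{eq:lower}. The probability that some such $U$ has $e(U)\ge3\nu$ is at most
\[
\sum_{1\le\nu\le n}\Bigl[\frac{2\ee n}{\nu}\Bigl(\frac{\ee}{12}\sqrt{\frac\nu n}\Bigr)^3\Bigr]^\nu\le\sum_{1\le\nu\le n}\Bigl(\frac1{10}\sqrt{\frac\nu n}\Bigr)^\nu=o(1).
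\]
Outside this event, \eqref{eq:upper} holds for these sets.

Now let $\nu>n/d^2$. There are at most $(2\ee d^2)^\nu\le d^{5\nu}$ sets $U$, and each has at most $(t+1)2^{t\nu}\le\ee^{2t\nu}$ different $t$-sets. For a given $P$, let $x$ be the right side of \eqref{eq:upper}. The inequality fails with probability at most $d^{-\delta x}\le d^{-6\nu}\ee^{-3t\nu}$.

A failure of \eqref{eq:lower} requires both $\rho rc>48\nu\ln d$ and $e(U)<\rho rc/2$, so it has probability at most $d^{-6\nu}$. Summing over $U$, $t$ and $P$ gives at most $2\sum_{\nu>n/d^2}d^{-\nu}$. This is $o(1)$, because either $d\ge n^{1/4}$ or $n/d^2\ge\sqrt n$.
\end{proof}

For the rest of this section we assume \eqref{eq:upper} and \eqref{eq:lower}. Neither involves $\bA$ or $J$. Since $R\times C$ is a $1$-set, we have
\begin{equation}\label{eq:degree}
e(U)=O(d^2|U|).
\end{equation}

The division by $\ln d$ in \eqref{eq:upper} is essential. Labels of $O(\log d)$ bits cost only $O(1)$ entries per vertex, and this is why the error in the next lemma does not depend on $d$.

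\begin{lemma}\label{lem:cover}
There is a constant $K\ge1$ with the following property. Let $U$ be any vertex set, let $M\in[-1,1]^{R\times C}$ be supported on $\Omega$, and let $0<\lambda\le1$. Then $[0,1]^U$ can be covered by at most $\exp(Kd^{3\delta}\lambda^{-5})$ polytopes such that
\begin{equation}\label{eq:cell}
\bigl|x_R^TMy_C-x_R'^{\,T}My'_C\bigr|\le\lambda e(U)+K\lambda^{-2}|U|
\end{equation}
whenever $x,y,x',y'$ lie in the same polytope. Each polytope has $O(n)$ inequalities, and the list can be computed in time $\exp(Kd^{3\delta}\lambda^{-5})\,n^{O(1)}$.
\end{lemma}
\begin{proof}
We may assume $r,c\ge1$. Let $\mathcal K$ be the convex hull of the matrices $xy^T$ with $x\in\{\pm1\}^R$ and $y\in\{\pm1\}^C$, and let $\|M\|_\square=\max_{X\in\mathcal K}\langle M,X\rangle$. For a large constant $K_1$, put
\[
\mu=\lambda/16,\qquad \eta=2\mu e(U)+K_1\mu^{-2}|U|,\qquad T=\Lambda\rho\sqrt{rc}/\mu .
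\]
We first show that
\begin{equation}\label{eq:dual}
\langle M,X\rangle\le\eta+T\|X\|_F\qquad\text{for all }X\in\mathcal K.
\end{equation}
Write $X$ as the mean of a random sign matrix $xy^T$. Let $\hat X$ be the average of
\[
t=\lceil2\mu^{-2}\ln(2\Lambda d)\rceil=O(\mu^{-2}\ln d)
\]
independent copies. Then $P=\{(i,j):|\hat X_{ij}|>2\mu\}$ is a $t$-set, so \eqref{eq:upper} gives
\[
\langle M,\hat X\rangle\le2\mu e(U)+|\Omega\cap P|\le2\mu e(U)+\Lambda\rho|P|+O(\mu^{-2}|U|).
\]
At most $\sqrt{rc}\,\|X\|_F/\mu$ entries have $|X_{ij}|>\mu$. By Hoeffding's inequality, any other entry lies in $P$ with probability at most $2\ee^{-t\mu^2/2}\le1/(\Lambda d)$. Hence
\[
\Lambda\rho\,\mathbb E|P|\le T\|X\|_F+rc/n\le T\|X\|_F+|U|.
\]
Taking expectations proves \eqref{eq:dual}.

By the minimax theorem,
\[
\min_{\|N\|_F\le T}\|M-N\|_\square=\max_{X\in\mathcal K}\bigl(\langle M,X\rangle-T\|X\|_F\bigr)\le\eta .
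\]
Replacing signs by unit vectors in the definition of $\|\cdot\|_\square$ gives a norm that can be computed by semidefinite programming. By Grothendieck's inequality, it lies between $\|\cdot\|_\square$ and $1.8\|\cdot\|_\square$ (see \cite{AN}). Minimising this norm instead, we find in polynomial time a matrix $N$ with $\|N\|_F\le T$ and $\|M-N\|_\square\le2\eta$.

Delete the singular values of $N$ that are at most $\eta/\sqrt{rc}$, and call the result $N'$. Then $\|M-N'\|_\square\le3\eta$, and the rank of $N'$ is at most $k=\lceil T^2rc/\eta^2\rceil$. By \eqref{eq:lower},
\[
\frac{T\sqrt{rc}}{\eta}=\frac{\Lambda\rho rc}{\mu\eta}=O(d^\delta\mu^{-2}\ln d),
\]
so $k\ln(2k)=O(d^{3\delta}\lambda^{-5})$.

For $x\in[0,1]^U$, let $\phi(x)$ list the inner products of $x_R/\sqrt r$ with the retained left singular vectors. Let $\psi(x)$ list those of $x_C/\sqrt c$ with the right ones. Both have length at most $1$, and
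\[
x_R^TN'y_C=\phi(x)^T\Sigma\,\psi(y)
\]
for a diagonal matrix $\Sigma$ of norm at most $T\sqrt{rc}\le\sqrt k\,\eta$.

Divide $[-1,1]$ into $2k$ equal closed intervals. Form one polytope for each way of assigning an interval to every coordinate of $\phi$ and $\psi$. There are at most $(2k)^{2k}$ polytopes. Within one of them, $\phi$ and $\psi$ each vary by at most $1/\sqrt k$ in Euclidean distance, so $x_R^TN'y_C$ varies by at most $2\eta$. Hence $x_R^TMy_C$ varies by at most $8\eta$, which gives \eqref{eq:cell}.

Inverse polynomial accuracy suffices in the numerical steps, since the resulting errors can be absorbed into $K$.
\end{proof}

\subsection{Thinning}\label{sec:thin}

Both error terms in \eqref{eq:cell} can be much larger than $m$. We deal with the first by discarding vertices until only $O(m)$ observed entries remain.

\begin{lemma}\label{lem:thin}
There is a constant $D_0\ge2^{81}$ with the following property. Let $m>0$, and let $U\subseteq H$ have $e(U)=Dm$ with $D\ge D_0$. Then we can list subsets $U'\subseteq U$, each with $e(U')\le e(U)/2$, such that every $S\subseteq U$ with $e_-(S)\le m$ satisfies
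\[
w(S\setminus U')\le4m/\log^2D
\]
for some listed $U'$. The length of the list, and the running time up to a factor $n^{O(1)}$, are at most $\exp(O(d^{3\delta}\log^{40}D))$.
\end{lemma}
\begin{proof}
Let $\theta=1/\log^2D$. Apply Lemma~\ref{lem:cover} with $\lambda=\theta^4/16$ to the indicator matrix $M$ of the observed zeros in $U$.

For each polytope $Z$, start with $U'=\emptyset$ and repeat the following step. Use linear programming to look for $x\in Z$ with
\[
\sum_{i\in U\setminus U'}w_ix_i>4\theta m .
\]
If there is none, stop. Otherwise add to $U'$ every $i$ with $x_i\ge\theta$. Coordinates below $\theta$ contribute at most $2\theta m$ to the sum, so $w(U')$ grows by more than $2\theta m$. There are therefore at most $1/\theta$ steps. We list the final $U'$ if $e(U')\le e(U)/2$.

Suppose that $Z$ contains the indicator vector of $S$. The stopping rule gives $w(S\setminus U')\le4\theta m$, and it remains to show that $U'$ is listed. Let $z$ be the sum of the points used, so that $z_i\ge\theta$ on $U'$. Since $M$ is nonnegative, \eqref{eq:cell} and $|U|\le2m$ give
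\begin{align*}
e_-(U')\le\theta^{-2}z_R^TMz_C&\le\theta^{-4}\bigl(e_-(S)+\lambda Dm+2K\lambda^{-2}m\bigr)\\
&\le\bigl(D/16+O(\log^{24}D)\bigr)m .
\end{align*}
As $e_+(U')\le m$, we obtain $e(U')\le Dm/2$ when $D_0$ is large enough.
\end{proof}

\subsection{Statement of algorithm}

The second error term in \eqref{eq:cell} is small when few vertices carry ones. When many do, a direct construction already has positive gain. Put
\[
\lambda_0=\frac1{10D_0},\qquad\beta=\frac{\lambda_0^2}{20K},\qquad p=\frac{\beta}{2D_0}.
\]
As in \cite{BT}, let $W_{ij}=2A_{ij}-1$ on $\Omega$ and $W_{ij}=0$ elsewhere. The gain has the multilinear extension
\[
g(x)=\sum_i(a_i-b_i)x_i+x_R^TWx_C .
\]

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Solve \eqref{eq:lp} and compute $I$, $H$ and $m$. If $m=0$, return $I$.
\item Start with the family $\{H\}$. While some member $U$ has $e(U)>D_0m$, replace it by the list from Lemma~\ref{lem:thin}.
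\item For each remaining $U$, let $U^\circ$ be the set of vertices that meet an observed one inside $U$. Produce candidates by the first rule that applies.
\begin{enumerate}
\item If $a(U)\ge\beta m$, select each vertex of $U$ independently with probability $p$.
\item If $|U^\circ|\ge2\beta m$, suppose by symmetry that $U^\circ$ has at least $\beta m$ rows. For each such row $i$, fix a column $\pi(i)\in U$ in which it has an observed one. Select each column of $U$ independently with probability $p$, and select row $i$ exactly when $\pi(i)$ is selected.
\item Otherwise apply Lemma~\ref{lem:cover} to $U^\circ$, $W$ and $\lambda_0$. In each nonempty polytope, maximise $\sum_i(a_i-b_i)x_i$. Round the maximiser to a binary vector one coordinate at a time, without decreasing $g$.
\end{enumerate}
\item Return $I\cup S$, where $S$ has the largest gain among the candidates and $\emptyset$.
\end{enumerate}

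In rules (a) and (b), the gain is a quadratic polynomial in independent bits. We fix these bits by the method of conditional expectations. The algorithm is then deterministic, and each of these candidates has at least its expected gain.

\subsection{Algorithm complexity}\label{sec:time}

By \eqref{eq:degree} and $|H|\le2m$, every ratio $D$ in step 2 is $O(d^2)$. It at least halves in each replacement, so the recursion has depth $O(\log d)$. The number of sets generated is at most $\exp(O(d^{3\delta}\log^{41}d))$. Step 3 takes time $\exp(O(d^{3\delta}))\,n^{O(1)}$ for each of them. The total is $\exp(O(d^{4\delta}))\,n^{O(1)}$.

\section{Approximation bounds for the rank-one subproblem}

\subsection{Sparse sampling}

\begin{theorem}\label{thm:sparse}
For every $\delta>0$ there is $\varepsilon>0$ such that, at every rate with $d\ge2$, there is a universal $(2-\varepsilon)$-solver running in time $\exp(O(d^\delta))\,n^{O(1)}$.
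\end{theorem}
\begin{proof}
Run Algorithm 1 with parameter $\min\{1,\delta/4\}$, and suppose that $\Omega$ satisfies the conclusion of Lemma~\ref{lem:random}. The running time was bounded in Section~\ref{sec:time}. If $m=0$, the output is optimal. Otherwise let $\kappa=\beta^2/(12D_0)$. We show that the returned set satisfies
\begin{equation}\label{eq:goal}
g^*-g(S)\le(\tfrac12-\kappa)m .
\end{equation}
By Lemma~\ref{lem:kernel}, the error is then at most $\OPT+(\frac12-\kappa)m\le(2-2\kappa)\OPT$.

If $g^*\le(\frac12-\kappa)m$, the empty candidate gives \eqref{eq:goal}. Assume the contrary. Lemma~\ref{lem:kernel} then gives $b(H)\le2\kappa m$. Since $g^*\le m/2$, it suffices to find a candidate of gain at least $\kappa m$.

Every subset of $S^*$ spans at most $m$ observed zeros. We may therefore follow a branch of step 2, applying Lemma~\ref{lem:thin} to $S^*\cap U$ at each stage. Along this branch $\log D$ drops by at least $1$ each time, and it is at least $81$ at every replacement. The weight removed from $S^*$ is thus at most $4m\sum_{j\ge81}j^{-2}\le m/20$. The branch ends at a set $U$ with
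\[
e(U)\le D_0m,\qquad g(S^*\cap U)\ge g^*-m/20\ge2m/5 .
\]

Suppose that rule (a) or (b) applies to $U$. The expected value of $a(S)+e_+(S)$ is then at least $p\beta m$. Each observed zero $(i,j)$ in $U$ is covered with probability at most $p^2$; in rule (b) this holds because $j\ne\pi(i)$. The candidate has gain at least
\[
p\beta m-p^2D_0m-b(H)\ge\frac{\beta^2m}{4D_0}-2\kappa m=\kappa m .
\]

Suppose that rule (c) applies. Vertices of $U\setminus U^\circ$ contribute positively only through $a$, so
\[
g(S^*\cap U^\circ)\ge2m/5-\beta m\ge3m/10 .
\]
The right side of \eqref{eq:cell} is at most $\lambda_0D_0m+2K\lambda_0^{-2}\beta m=m/5$. Consider a polytope containing the indicator vector of $S^*\cap U^\circ$. Compared with that vector, its maximiser loses nothing in the linear part of $g$ and at most $m/5$ in the bilinear part. The rounded candidate has gain at least $m/10\ge\kappa m$.
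\end{proof}

If $d\le(\log n)^a$ for a constant $a$, the choice $\delta=1/a$ gives polynomial time.

A spectral gap, as assumed in \cite{BJ}, cannot replace randomness here. For $d\le\sqrt n$, a fixed $n^{0.1}\times n^{0.1}$ corner of $\Omega$ is empty with probability $1-o(1)$. Insert there a diagonal and the adjacency pattern of a graph of maximum degree $\Delta$. This moves each singular value of the pattern by at most $\Delta+1$, yet by Lemma~\ref{lem:vc} it allows vertex cover on that graph to be encoded.

\begin{corollary}\label{cor:vc}
For every $\delta>0$ there are $\varepsilon>0$ and a randomised algorithm running in time $\exp(O(d^\delta))\,n^{O(1)}$ with the following property. If $d\ge4$ and $G\sim G(n,d/n)$, then with probability $1-o(1)$ it is a $(2-\varepsilon)$-approximation for vertex cover on every induced subgraph of $G$.
\end{corollary}
\begin{proof}
Choose $\rho\in(0,1]$ with $2\rho-\rho^2=d/n$, so that $d/2\le\rho n\le d$. Then $G$ has the law of the graph joining distinct $i,j$ when $(i,j)$ or $(j,i)$ lies in $\Omega$. Sample $\Omega$ from its conditional law given $G$, and add the diagonal. This preserves \eqref{eq:lower} and adds at most $|U|$ to the left side of \eqref{eq:upper}, which affects only $K$. Take $\bA$ to be the identity. By Lemma~\ref{lem:vc}, the rank-one problem for $\bA_J$ is vertex cover on $G[J]$.
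\end{proof}

\subsection{Dense sampling}

At the other end of the range, we combine Lemma~\ref{lem:kernel} with the exhaustive sampling method of \cite{AKK}.

\begin{theorem}\label{thm:dense}
For every $\varepsilon\in(0,1]$ there is a universal $(1+4\varepsilon)$-solver running in time $n^{O(1/(\rho\varepsilon^4))}$.
\end{theorem}
\begin{proof}
Let $h=\lceil32\rho^{-1}\ln n\rceil$. With probability $1-o(1)$, every submatrix with $r\ge h$ rows and $c\ge h$ columns has between $\rho rc/2$ and $2\rho rc$ observed entries. Indeed, a given one fails with probability at most $2\ee^{-\rho rc/8}\le2n^{-2(r+c)}$, and there are at most $n^{r+c}$ of that shape.

By Lemma~\ref{lem:kernel}, it suffices to find $S\subseteq H$ with $g(S)\ge g^*-2\varepsilon m$. Once the rows of $S$ are fixed, $g$ is affine in the columns, so the best columns are easy to find. The same holds with the roles exchanged.

Let $S^*$ have rows $R^*$ and columns $C^*$, and guess their numbers $r$ and $c$. Let $R$ be the $\lceil r/\varepsilon\rceil$ rows of $H$ of largest weight, or all its rows if there are fewer. Define $C$ similarly. The rows of $H$ have total weight at most $m$, so $w(R^*\setminus R)\le\varepsilon m$. Likewise $w(C^*\setminus C)\le\varepsilon m$.

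If $r<h$, try every subset of $R$ with its best columns. This takes time $n^{O(1/(\rho\varepsilon))}$ and loses at most $\varepsilon m$. The case $c<h$ is symmetric.

Otherwise $\rho rc/2\le e(S^*)\le2m$ and $c\le|C|\le2c/\varepsilon$. Hence
\[
\rho r|C|\le8m/\varepsilon,\qquad e(R^*\cup C)\le2\rho r|C| .
\]
Draw $t=\lceil128/(\rho\varepsilon^4)\rceil$ rows $i_1,\dots,i_t$ independently and uniformly from $R^*$. Estimate $f_j=\sum_{i\in R^*}W_{ij}$ by $\hat f_j=(r/t)\sum_lW_{i_lj}$. This estimate is unbiased and has variance at most $r\,e(R^*\cup\{j\})/t$. By Cauchy--Schwarz,
\[
\mathbb E\sum_{j\in C}|\hat f_j-f_j|\le\sqrt{r|C|\,e(R^*\cup C)/t}\le\rho r|C|\sqrt{2/(\rho t)}\le\varepsilon m .
\]
For some sample, therefore, the set $\hat C=\{j\in C:\hat f_j+a_j-b_j>0\}$ satisfies
\[
g(R^*\cup\hat C)\ge g\bigl(R^*\cup(C^*\cap C)\bigr)-\varepsilon m\ge g^*-2\varepsilon m .
\]
We try all sequences of $t$ rows, and complete each resulting $\hat C$ with its best rows.
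\end{proof}

\section{Hardness for block diagonal matrices}

Between the two ends, the freedom to choose rows is enough to recover worst-case hardness. Let $\bA^{N,L}$ be the block diagonal matrix with $N$ tiles $X_h\times Y_h$, where $|X_h|=\lfloor n/N\rfloor$ and $|Y_h|=L$, and with zeros elsewhere. This matrix will depend neither on $\Omega$ nor on the edges of the graph being encoded.

\begin{theorem}\label{thm:red}
Fix $\Delta\ge1$ and $\eta\in(0,1)$. There is $\gamma>0$ with the following property. Suppose that $s\ge(\ln n)^3$. Let $\Gamma$ be a graph with $N\le s^\gamma$ vertices and maximum degree at most $\Delta$, and put $L=\lfloor1/(\rho N)\rfloor$.

With probability $1-o(1)$ over $\Omega$, we can find a row set $J$ such that every $\alpha$-approximate tile of $\bA^{N,L}_J$ yields a vertex cover of $\Gamma$ of size at most $\alpha\,\vc(\Gamma)/(1-\eta)$. Both steps take time $n^{O(1)}$.
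\end{theorem}
\begin{proof}
Let $q=\lceil3/\eta^2\rceil$ and $\gamma=1/(4q\Delta+4)$. For large $n$ we have $\rho\le\frac12$, $L\ge\sqrt s\ge\max\{N,q\}$ and $\rho L\ge1/(2N)$. Index the tiles by the vertices of $\Gamma$, and let $Y=\bigcup_hY_h$. Note that $|Y|\le1/\rho\le n$.

Say that a row $i\in X_h$ \emph{serves} a column $j\in Y_h$ if its observed columns in $Y$ consist of $j$, exactly $q$ columns of $Y_{h'}$ for each neighbour $h'$ of $h$, and no others. This has probability at least
\[
\rho(1-\rho)^{|Y|}\Bigl[\binom Lq\rho^q\Bigr]^{\deg h}\ge\frac\rho4(2qN)^{-q\Delta}.
\]
For large $n$, the expected number of rows serving $j$ is therefore at least
\[
\frac d{8N}(2qN)^{-q\Delta}\ge\sqrt d .
\]
The rows are independent, so every column of $Y$ is served except with probability $n\ee^{-\sqrt d}=o(1)$.

Let $i(j)$ be the first row serving $j$, and let $J=\{i(j):j\in Y\}$. A row serves at most one column, and the only observed one in row $i(j)$ is in column $j$. So Lemma~\ref{lem:vc} applies. Each edge of its graph $G$ joins classes $Y_h,Y_{h'}$ with $hh'$ an edge of $\Gamma$. Hence
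\[
\OPT=\vc(G)\le L\,\vc(\Gamma).
\]

Condition on which column, if any, each row serves. The $q$-element sets belonging to the rows of $J$ are then independent and uniform. Fix an edge $hh'$ of $\Gamma$, and sets $Z\subseteq Y_h$ and $Z'\subseteq Y_{h'}$ of size at least $\eta L$. The probability that $G$ has no edge between them is at most $(1-\eta)^{q\eta L}\le\ee^{-3L}$. There are at most $\Delta N4^L$ choices, so with probability $1-o(1)$ every such pair is joined.

An $\alpha$-approximate tile yields a vertex cover of $G$ of size at most $\alpha L\,\vc(\Gamma)$. Select $h$ if this cover contains more than $(1-\eta)L$ vertices of $Y_h$. By the previous paragraph, no two unselected vertices of $\Gamma$ are adjacent. The selected vertices thus form a cover, and there are at most $\alpha\,\vc(\Gamma)/(1-\eta)$ of them.
\end{proof}

For the consequences, we assume that $\rho(n)$ is computable in time $n^{O(1)}$ and that $\rho(n+1)/\rho(n)$ lies between two positive constants. By ETH we mean the hypothesis that no randomised algorithm solves 3-SAT with $\ell$ variables in time $2^{o(\ell)}$.

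\begin{corollary}\label{cor:hard}
Assume the UGC, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $s\ge n^{\Omega(1)}$, there is no polynomial-time $(2-\varepsilon)$-solver unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item[(ii)] Under ETH there is $\gamma'>0$, depending only on $\varepsilon$, such that if $s=(\log n)^{\omega(1)}$ then no $(2-\varepsilon)$-solver runs in time $\exp(s^{\gamma'})$. In particular, none runs in quasi-polynomial time.
\end{enumerate}
\end{corollary}
\begin{proof}
Austrin, Khot and Safra \cite{AKS} proved that, under the UGC, there is a $\Delta$ for which approximating vertex cover within $2-\varepsilon/2$ on graphs of maximum degree $\Delta$ is NP-hard under randomised polynomial-time reductions. Apply Theorem~\ref{thm:red} with this $\Delta$ and with $\eta=\varepsilon/4$, noting that $(2-\varepsilon)/(1-\eta)\le2-\varepsilon/2$.

Given a graph on $N$ vertices, take the least $n$ with $s^\gamma\ge N$. Then $s=O(N^{1/\gamma})$. Sample $\Omega$, construct $J$, and run the solver. With probability at least $\frac12-o(1)$ we obtain a $(2-\varepsilon/2)$-approximate cover. Repeating and keeping the smallest valid cover raises this probability.

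In case (i), $n=N^{O(1)}$, so the procedure takes polynomial time. In case (ii), $n=\exp(N^{o(1)})$, so it takes time $\exp(O(N^{\gamma'/\gamma}))$. Since $N$ is polynomial in the number of variables of the original 3-SAT instance, this contradicts ETH for small enough $\gamma'$.
\end{proof}

Theorem~\ref{thm:red} itself is unconditional. Bounded-degree vertex cover is APX-hard \cite{PY}, so for $s\ge n^{\Omega(1)}$ the theorem excludes an approximation scheme assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\section{Conclusion and future directions}

Under the UGC and ETH, the factor $2$ of Beckerleg and Thompson is the best efficient guarantee over all row subsets whenever $d$ and $n/d$ both exceed every power of $\log n$. It can be beaten in polynomial time at polylogarithmic $d$, which is the usual range in matrix completion, and at constant $\rho$.

The lower bound concerns guarantees over all row subsets. We do not claim that TBMC itself visits the subsets constructed above.

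The constant $\varepsilon$ in Theorem~\ref{thm:sparse} is far too small for practical use, and the best polynomial-time ratio at $d=\log n$ remains unknown. When $\rho\to0$ and $1/\rho$ is polylogarithmic, we also do not know whether the quasi-polynomial running time can be made polynomial while keeping a ratio below $2$.

\end{document}
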